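# Forgetting at convergence: when weight decay removes the irrelevant inputs of a neural network

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic form of feature learning is for a network to discard input directions that carry no information about the label. For Gaussian inputs, this is known to happen when stochastic gradient descent (SGD) runs with large weight decay, or when the optimizer is guaranteed to reach a second-order stationary point. Plain SGD has no such guarantee, and neither result covers other input laws. We address both gaps by applying the Features at Convergence Theorem (FACT) of Boix-Adserà et al. to the irrelevant block of the first layer. We prove that (a) for smooth networks of any depth and every positive weight decay, $T$ steps of plain SGD bring the weights on $d$ irrelevant Gaussian directions to norm $\tilde O(\sqrt{d/T})$ at most iterates, (b) independent irrelevant coordinates of finite variance are ignored at all local minima of all smooth models exactly when each is Gaussian, Pearson type IV, or inverse gamma, and (c) for other product laws with bounded third moments, the number of irrelevant coordinates in use is bounded independently of $d$. We also extend the Gaussian landscape result to ReLU networks.

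## 1 Introduction

One explanation for the advantage of neural networks over kernel methods is that they adapt to the few input directions on which the label depends [1, 2]. To do so, a network must find the relevant directions and forget the others. This paper is about forgetting.

Mousavi-Hosseini et al. [3] studied two-layer networks with Gaussian inputs. They proved that online SGD on the first-layer weights comes within $\varepsilon$ of the relevant subspace after $O(d/\varepsilon^2)$ samples. Their weight decay must dominate the negative curvature of the loss, and they asked which values of the weight decay suffice. Tsikouras et al. [4] answered the landscape version of this question. If the biases are trained, then at any positive weight decay, every second-order stationary point of a smooth network ignores irrelevant Gaussian directions.

This leaves the question open for SGD itself. Without injected noise, SGD can remain at a strict saddle forever. With injected noise, the general bounds for reaching a second-order stationary point scale as $\varepsilon^{-3.5}$ or $\varepsilon^{-4}$ [5, 6]. Both works also depend on Gaussian integration by parts. We therefore ask:

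> *Does plain SGD forget irrelevant inputs at every positive weight decay, and for which input distributions does the loss landscape force a network to forget them?*

**We prove that SGD forgets irrelevant Gaussian inputs at the rate of [3], up to logarithms, and we classify the product and rotation-invariant laws that every local minimum ignores.** Our starting point is the FACT [7], which expresses converged weights as a covariance between a layer's input and the per-sample gradient. On irrelevant inputs, this covariance is also a curvature. So if irrelevant weights survive, the same quantity supplies both an unstable direction and the sampling noise needed to follow it. Our results are as follows.

1. **Plain SGD forgets at every weight decay.** With $\tilde O(d/\varepsilon^2)$ samples, from any bounded initialization and with all layers trained, most iterates have irrelevant weights of norm at most $\varepsilon$. We assume no lower bound on the gradient noise; see Section 3.

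2. **The laws that are always forgotten form a small, explicit family.** For independent coordinates, they are the Gaussian, Pearson IV and inverse gamma laws. For rotation-invariant inputs, they are the Gaussian and Student laws; see Section 4.

3. **Other product laws survive on boundedly many coordinates.** This includes the Boolean hypercube; see Section 5.1.

4. **Gaussian inputs require no smoothness.** The landscape result holds for ReLU networks, and we find exactly how much weight decay may be placed on the bias; see Section 5.2.

### 1.1 Related literature

**Low-dimensional first layers.** The Gaussian gradient formula behind (2.1) below is due to [3]. The observation that its matrix is the Hessian in the bias is due to [4], and the smooth Gaussian case of Theorem 4.1 is their result. They also show that the bias must be trained, and they treat ReLU through a smooth surrogate. Ruan, Liu and Jordan [8] prove that Gaussian noise variables are discarded at stationary points of a kernel model.

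**Escaping saddle points.** Existing guarantees inject noise [5], or assume that the noise is dispersive [6] or correlated with negative curvature [9]. Such assumptions can fail for neural networks [10]. We borrow two devices from [5]: coupling two runs, and charging movement to a decrease in the loss. Our coupling comes from translating the data, and it applies only at the saddles that retain irrelevant weights.

**Stein kernels and smoothing.** It is classical that the Pearson laws are those with quadratic Stein kernels [11, 12]. We show that forgetting selects the kernels that are nonnegative on the whole real line. Applying the maximum principle to Gaussian smoothing, as we do in Section 5.2, is a familiar idea in scale-space theory [13].

## 2 Training setup and background

**Training setup.** The input is $x=(u,z)\in\mathbb R^k\times\mathbb R^d$. The *nuisance* $z$ has mean zero and covariance $\Sigma$, and is independent of $(u,y)$. A multi-index model with standard Gaussian inputs takes this form after a rotation, which affects neither SGD nor weight decay.

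The model is $g(Wx+b;\phi)$, where $W=[U\ V]$ has $m$ rows and $g$ is the rest of the network. The block $V\in\mathbb R^{m\times d}$ multiplies $z$, and its columns are $v_1,\dots,v_d$. Let $\psi(h,y;\phi)\ge0$ be the loss of the output $g(h;\phi)$ on label $y$. For $\theta=(b,W,\phi)\in\mathbb R^p$ and $\lambda>0$, the objective is

$$\mathcal L_\lambda(\theta)=\mathbb E\,\psi(Wx+b,y;\phi)+\tfrac\lambda2\big(\|W\|^2+\|\phi\|^2\big).$$

Norms are Euclidean or Frobenius unless marked otherwise. As in [4], the bias $b$ is trained and not penalized. For a fixed architecture, $p=md+O(1)$.

**Features at Convergence Theorem.** Multiplying the gradient in $V$ by $V^\top$ gives

$$V^\top\nabla_V\mathcal L_\lambda=\lambda\,(V^\top V-\mathsf{FACT}),\qquad \mathsf{FACT}:=-\tfrac1\lambda\,\mathbb E\big[V^\top\nabla_h\psi\;z^\top\big].\tag{FACT}$$

Hence $V^\top V=\mathsf{FACT}$ at every critical point. This is [7, Theorem 3.1], written for the population loss and the nuisance block.

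**Gaussian nuisance.** If $z\sim\mathcal N(0,\Sigma)$, integration by parts gives

$$\mathsf{FACT}=-\tfrac1\lambda V^\top HV\Sigma,\qquad H:=\mathbb E\,\nabla_h^2\psi=\nabla_b^2\mathcal L_\lambda.\tag{2.1}$$

## 3 Plain SGD forgets Gaussian nuisance at every weight decay

We study SGD with one fresh sample per step:

$$\theta_{t+1}=\theta_t-\eta\,\big[\nabla_\theta\,\psi(W_tx_t+b_t,y_t;\phi_t)+\lambda\,(0,W_t,\phi_t)\big].$$

**Assumption $(S_q)$.** The loss $\psi$ is $C^3$ in $(h,\phi)$, $\mathbb E\,\psi(0,y;0)<\infty$, and $\|u\|$ has finite moments of all orders. For each $R$, the derivatives of $\psi$ of orders one to three are bounded on $\{\|\phi\|\le R\}$ by $C_R(y)(1+\|h\|)^q$, where $C_R(y)$ has finite moments of all orders.

The case $q=0$ covers a tanh, sigmoid or erf first layer followed by any $C^3$ network. The loss can be cross-entropy, or the square loss if the labels have all moments. Fully trained GELU and softplus networks satisfy $(S_q)$ for some $q>0$.

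**Theorem 3.1 (Plain SGD forgets).** *Assume $(S_q)$, and let $z\sim\mathcal N(0,\Sigma)$ with $\Sigma\preceq I$. Fix $\lambda>0$, $R_0>0$ and $\delta\in(0,1)$. There is a constant $\kappa$, independent of $d$, $\Sigma$ and $T$, with the following property. Let $T\ge3$ and $K=\kappa\log T$, and suppose that $T\ge K^{14}p$. Run SGD with $\eta=K^6/T$ from any $\theta_0$ with $\|\theta_0\|\le R_0$, and draw $t_*$ uniformly from $\{0,\dots,T-1\}$.*

*If $q=0$, then with probability at least $1-\delta$,*

$$\|V_{t_*}\|^2\le K^9\,p/T.$$

*If $q>0$, then with probability at least $1-\delta$, either this bound holds or $\max_{t\le T}\|b_t\|>R_0$.*

**Remark 3.2 (SGD need not reach second-order stationarity).** Take a two-layer tanh network with the square loss and no output bias. The point $\theta=0$ is fixed by SGD. It is also a strict saddle whenever $\mathbb E[yu]\ne0$ and $\lambda$ is small. So Theorem 3.1 does not follow from the landscape result of [4].

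**Proof intuition.** By (FACT), $V$ contracts unless $\operatorname{tr}\mathsf{FACT}$ is at least half of $\|V\|^2$. Suppose that it is. Then (2.1) gives a direction $w$ in the range of $V$ along which the bias has negative curvature.

Translating the data $z$ by $c$ has the same effect on the loss as translating the bias by $Vc$. A small translation of a short stretch of samples is statistically undetectable, but it pushes SGD along the Hessian applied to $w$, which has an unstable component. The original and translated runs therefore separate exponentially fast. Since they have almost the same law, the original run must move away with constant probability. Moving lowers the loss, so this can happen only rarely.

To reach the rate $\sqrt{d/T}$, we must also handle points where $V$ is much smaller than the gradient. There we use that the loss is even in $V$, and measure the separation in a norm that discounts the $V$ coordinates. Appendix A contains the full proof.

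## 4 Only three families of product laws are always forgotten

We now allow non-Gaussian $z$. Only $b$ and $V$ will be varied, so we fix $(U,\phi)$ and set $\Psi(h)=\mathbb E\,\psi(Uu+h,y;\phi)$. Up to a constant,

$$\mathcal L_\lambda=\mathbb E\,\Psi(b+Vz)+\tfrac\lambda2\|V\|^2.$$

Call the law of $z$ *ignorable* if $V=0$ at every local minimum, for every $m$, every $\lambda>0$, and every $\Psi\ge0$ with bounded continuous Hessian.

Let $\zeta$ be a scalar variable with mean zero and variance one. It has *Stein kernel* $\tau$ if

$$\mathbb E[\zeta f(\zeta)]=\mathbb E[\tau(\zeta)f'(\zeta)]\quad\text{for all }f\in C^1\text{ with bounded derivative}.\tag{4.1}$$

Let $\mathcal P$ be the class of such laws having a Stein kernel that is a polynomial of degree at most two, nonnegative on all of $\mathbb R$. Up to affine maps, $\mathcal P$ consists of the Gaussian law and the Pearson IV and inverse gamma laws of finite variance. Its symmetric members are the Gaussian and the Student laws with $\nu>2$ degrees of freedom (Appendix B).

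**Theorem 4.1 (Classification of ignorable laws).** *Let $z$ have mean zero and finite, nonsingular covariance.*

*(a) If its coordinates are independent, its law is ignorable if and only if each coordinate, rescaled to variance one, belongs to $\mathcal P$.*

*(b) If it is rotation-invariant, its law is ignorable if and only if it is Gaussian or a multiple of a multivariate Student vector.*

*Proof.*

<u>1. Sufficiency in (a).</u> Fix a local minimum and a coordinate $z_j=s\zeta$ with $\zeta\in\mathcal P$, and put $v=v_j$. A nonnegative quadratic is a sum of two squares, so write $\tau(t)=\sum_{i=1}^2(\alpha_i+\beta_it)^2$. Taking $f(t)=t$ in (4.1) gives $\tau(0)+\sum_i\beta_i^2=1$.

We have $\tau(0)>0$. Otherwise $\tau(t)=t^2$, and $f=\tanh$ gives $\mathbb E[\zeta(\tanh\zeta-\zeta\operatorname{sech}^2\zeta)]=0$. This is impossible because the integrand is positive for $\zeta\ne0$.

The $(j,j)$ entry of the FACT, together with (4.1), gives

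$$\lambda\|v\|^2=-\mathbb E[z_j\,v^\top\nabla\Psi]=-s^2\,\mathbb E[\tau(\zeta)\,v^\top\nabla^2\Psi\,v].$$

Move $(b,v)$ in the direction $(s\alpha_iv,\beta_iv)$. The second derivative of $\mathcal L_\lambda$ is

$$s^2\,\mathbb E[(\alpha_i+\beta_i\zeta)^2\,v^\top\nabla^2\Psi\,v]+\lambda\beta_i^2\|v\|^2\ \ge0.$$

These two quantities sum to $-\lambda\tau(0)\|v\|^2$. Hence $v=0$.

<u>2. Sufficiency in (b).</u> The Gaussian case follows from step 1. Let $z=s\zeta$, where $\zeta\in\mathbb R^d$ has density $\varrho\propto(\nu+\|\zeta\|^2)^{-(\nu+d)/2}$ and $\nu>2$. Direct differentiation gives

$$\operatorname{div}\big((\nu I+\zeta\zeta^\top)\varrho\big)=-(\nu-1)\,\zeta\varrho.$$

Integrate by parts against $sV^\top\nabla\Psi(b+sV\zeta)$. The boundary term at radius $r$ is $O(r^{2-\nu})$ and vanishes in the limit. Using the trace of the FACT, we obtain

$$-(\nu-1)\lambda\|V\|^2=\nu s^2\operatorname{tr}(V^\top HV)+\mathbb E[(Vz)^\top\nabla^2\Psi\,Vz].$$

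At a local minimum $H\succeq0$. The second derivative along $V\mapsto(1+\epsilon)V$ shows that the last term is at least $-\lambda\|V\|^2$. So $(\nu-2)\lambda\|V\|^2\le0$.

<u>3. A bad local minimum for every scalar law outside $\mathcal P$.</u> Let $\zeta\notin\mathcal P$ have mean zero and variance one. For $\Psi\in C_c^\infty(\mathbb R)$ with $\mathbb E\,\Psi'(\zeta)=0$, define

$$r=-\mathbb E[\zeta\Psi'(\zeta)],\qquad Q=\mathbb E\left[\Psi''(\zeta)\begin{pmatrix}1&\zeta\\ \zeta&\zeta^2\end{pmatrix}\right]+\begin{pmatrix}0&0\\0&r\end{pmatrix}.$$

Thus $r$ is the weight decay at which the FACT holds at $(b,v)=(0,1)$. That point is critical for $\mathbb E\,\Psi(b+v\zeta)+rv^2/2$, with Hessian $Q$. We claim that some $\Psi$ has $r>0$ and $Q\succ0$.

Suppose not. The pairs $(r,Q)$ then form a linear subspace that misses the open convex cone $\{r>0,\ Q\succ0\}$. By separation, there are $a\ge0$ and $A\succeq0$, not both zero, with $ar+\langle A,Q\rangle=0$ on this subspace. Put $\tau(t)=A_{11}+2A_{12}t+A_{22}t^2\ge0$. A linear functional of $\Psi$ that vanishes whenever $\mathbb E\,\Psi'=0$ is a multiple of $\mathbb E\,\Psi'$. So for some constant $c$,

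$$\mathbb E[\tau\Psi'']=(a+A_{22})\,\mathbb E[\zeta\Psi']+c\,\mathbb E[\Psi']\qquad\text{for all }\Psi\in C_c^\infty.$$

Since $\mathbb E\zeta^2<\infty$, cutting off and mollifying extends this identity to all $\Psi$ with bounded continuous second derivative. Taking $\Psi(t)=t$ gives $c=0$. Taking $\Psi(t)=t^2/2$ gives $\operatorname{tr}A=a+A_{22}$, and this number is positive because $(a,A)\ne0$. So $\tau/\operatorname{tr}A$ is a Stein kernel and $\zeta\in\mathcal P$, a contradiction.

This proves the claim. Scaling $\Psi$ makes $r$ any prescribed positive number, and adding a constant makes $\Psi$ positive.

<u>4. Necessity.</u> Take $m=1$. Suppose that $z_j=s\zeta$ with $\zeta\notin\mathcal P$, and choose $\Psi$ from step 3 with $r=\lambda/s^2$. Set $b=0$ and $v_j=1/s$, with the other columns zero.

In case (a), independence makes the first derivatives in the other columns vanish, along with all mixed second derivatives that involve them. Their diagonal Hessian entries are $\operatorname{Var}(z_i)Q_{11}+\lambda>0$. So this point is a strict local minimum with $V\ne0$.

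In case (b), the loss depends only on $(b,\|V\|)$, so the same point is a local minimum. An ignorable rotation-invariant law therefore has a symmetric marginal in $\mathcal P$, which is Gaussian or Student. This marginal determines the characteristic function of $z$, and hence its law. ∎

**Remark 4.2 (The counterexamples are networks).** A smooth positive $\Psi$ is the square loss of one neuron with activation $\sqrt\Psi$ and label zero. Thus uniform, Boolean and Laplace nuisance can each be retained at any weight decay. The Gaussian is the only ignorable scalar law whose moments are all finite.

## 5 Forgetting with general product laws and with nonsmooth networks

### 5.1 Boundedly many coordinates survive

Let $z$ be a random sign and $\Psi=\cos^2$, so that $\mathcal L_\lambda=\frac12(1+\cos2b\cos2v+\lambda v^2)$. For $\lambda<4/\pi$, the equation $\sin2v=\lambda v$ has a root in $(\pi/4,\pi/2)$. Together with $b=0$, this root is a strict local minimum. The next theorem shows that such behavior cannot involve many coordinates.

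**Theorem 5.1 (Dimension-free sparsity).** *Let the $z_j$ be independent, with mean zero, variance one and $\mathbb E|z_j|^3\le\mu_3$. Suppose that $\|\nabla\Psi\|\le B_1$ and that $\nabla^2\Psi$ is $B_3$-Lipschitz in operator norm. At every local minimum, $V$ has at most $\big(3\mu_3B_1B_3/(2\lambda^2)\big)^2$ nonzero columns.*

*Proof.* Put $v=v_j$ and $f(t)=\mathbb E[v^\top\nabla\Psi\mid z_j=t]$. Then $f'$ is $B_3\|v\|^3$-Lipschitz. Comparing both terms with $f'(0)$, and using $\mathbb E|z_j|\le1\le\mu_3$, gives

$$\big|\mathbb E[z_jf(z_j)]-\mathbb Ef'(z_j)\big|\le\tfrac32\mu_3B_3\|v\|^3.$$

By the FACT, $\mathbb E[z_jf(z_j)]=-\lambda\|v\|^2$. At a local minimum, $\mathbb Ef'(z_j)=v^\top Hv\ge0$. So either $v=0$ or $3\mu_3B_3\|v\|\ge2\lambda$. The trace of the FACT gives $\lambda\|V\|^2=-\mathbb E[(Vz)^\top\nabla\Psi]\le B_1\|V\|$. Hence $\sum_j\|v_j\|^2\le B_1^2/\lambda^2$, and the count follows. ∎

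### 5.2 ReLU networks and weight decay on the bias

**Theorem 5.2 (Gaussian nuisance without smoothness).** *Let $z\sim\mathcal N(0,\Sigma)$, and let $\Psi\ge0$ be measurable with at most polynomial growth. Add $\frac{\lambda_b}2\|b\|^2$ to the objective, where $\lambda_b\ge0$ and $\lambda_b\|\Sigma\|_{\rm op}\le\lambda$. Then $V=0$ at every local minimum. The condition on $\lambda_b$ is sharp, already for $d=m=1$.*

In particular, for standard Gaussian nuisance, the same weight decay may be applied to every parameter.

*Proof.* Rotate so that $\Sigma$ is diagonal. Suppose that a local minimum has a column $v\ne0$, whose coordinate has variance $s^2$. Then $s>0$, since otherwise shrinking $v$ lowers the objective.

For $r>0$, let $\Phi(a,r)$ be the objective after replacing $(b,v)$ by $(b+av,\sqrt r\,v)$. Its data term is the convolution, in $a$, of a function of polynomial growth with a Gaussian of variance $s^2r$. So $\Phi$ is smooth, is analytic in $a$, and satisfies

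$$\partial_r\Phi-\tfrac{s^2}2\,\partial_a^2\Phi=\tfrac12(\lambda-s^2\lambda_b)\|v\|^2.$$

The left side is nonpositive at the local minimum $(0,1)$. Therefore $\lambda=s^2\lambda_b$, and $\Phi$ solves the heat equation.

A solution on a rectangle that attains its minimum at an interior point of the final-time edge is constant [14, §2.3.3]. So $\Phi(\cdot,1)$ is constant near zero, and hence everywhere by analyticity. This contradicts $\Phi(a,1)\ge\frac{\lambda_b}2\|b+av\|^2\to\infty$.

For sharpness, take $z\sim\mathcal N(0,s^2)$ and $\Psi=(\lambda/s^2)\cos^2$. The objective is

$$\tfrac{\lambda}{2s^2}\big(1+e^{-2s^2v^2}\cos2b\big)+\tfrac\lambda2v^2+\tfrac{\lambda_b}2b^2.$$

It has a critical point where $b=0$ and $e^{-2s^2v^2}=\frac12$. The Hessian there is diagonal, with entries $\lambda_b-\lambda/s^2$ and $4\lambda s^2v^2$. This is a strict local minimum whenever $s^2\lambda_b>\lambda$. ∎

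## 6 Discussion

The FACT was introduced to describe the features that a network has learned. Applied to irrelevant inputs, it also limits the features that a network can keep. For the laws in Theorem 4.1, a nonzero FACT block is incompatible with local minimality. For Gaussian inputs, it also produces the noise that carries SGD away.

Theorem 3.1 has several limitations. It controls a random iterate, and its constant depends on the architecture. At large weight decay, [3] control the last iterate with explicit dependence on the width, and they allow ReLU. Our ReLU result concerns local minima only. When $q>0$, we do not prove that the bias stays bounded. We have not optimized the powers of $\log T$.

Theorem 4.1 quantifies over all smooth models, so a particular architecture may forget a larger class of laws. Dependent laws without rotation invariance remain unclassified. Finally, forgetting $z$ does not imply learning the dependence on $u$, which can require many more samples [2].

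## Appendix A: Proof of Theorem 3.1

Constants $C$ may change from line to line. They may depend on $\psi$, $m$, $\lambda$, $\delta$, $R_0$ and the law of $(u,y)$, but not on $d$, $\Sigma$, $T$ or $\kappa$. We take $\kappa$ large compared with them. We write $\mathbb E_t$ for expectation conditional on the samples before step $t$. The hypotheses give

$$\eta T=K^6,\qquad\eta p\le K^{-8},\qquad\eta^2pT\le K^{-2}.$$

<u>1. Truncate the parameters.</u> By $(S_q)$, there is a bound $\mathcal L_\lambda(\theta_0)\le F_0$ that is independent of $d$ and $\Sigma$. Set $R^2=\max\{R_0^2,\,4(F_0+1)/(\lambda\delta)\}$.

Choose a smooth $\chi$ that equals one on $[0,2]$ and zero on $[3,\infty)$, and let $\pi(a)=\chi(\|a\|^2/R^2)\,a$. Inside $\psi$, replace $(W,\phi)$ by $\pi(W,\phi)$. If $q>0$, also replace $b$ by $\pi(b)$. This changes nothing in a neighborhood of

$$\mathcal K=\{\theta:\ \|(W,\phi)\|\le R,\text{ and also }\|b\|\le R\text{ if }q>0\}.$$

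The original and truncated runs agree until they leave $\mathcal K$, so we analyze the truncated run.

For $\|c\|\le1$, let $\ell(\theta,c)$ be the truncated loss on the sample $(u,z+c,y)$. Let $G(\theta,c)=\nabla_\theta\ell(\theta,c)+\lambda(0,W,\phi)$, and let $F$ be the truncated objective, so that $\nabla F=\mathbb E\,G(\cdot,0)$. A subscript $t$ on $\ell$ or $G$ indicates the $t$-th sample.

Consider a derivative of the preactivation, of order one to three, along unit directions in $(\theta,c)$. It has the form $a_0+A_1u+A_2z$, with coefficients of Frobenius norm at most $C$. When $q>0$, the preactivation itself has this form too. The moments of such vectors are bounded independently of $d$. The chain rule and Hölder's inequality give

$$\big\|D^j\ell(\theta,c)[a_1,\dots,a_j]\big\|_{L^4}\le C\qquad\text{for }1\le j\le3\text{ and unit vectors }a_i.\tag{A.1}$$

So $F$ has $C$-Lipschitz gradient and Hessian. Summing over coordinates shows that the noise $\xi=G(\cdot,0)-\nabla F$ satisfies

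$$\|\xi(\theta)\|_{L^4}\le C\sqrt p,\qquad\|\xi(\theta)-\xi(\theta')\|_{L^4}\le C\sqrt p\,\|\theta-\theta'\|.\tag{A.2}$$

Let the symbol $\parallel$ denote the coordinates other than $V$. Since $z$ is symmetric, $F$ is even in $V$. Hence

$$\|\nabla_VF\|\le C\|V\|,\qquad\|\nabla^2_{\parallel,V}F\|_{\rm op}\le C\|V\|.\tag{A.3}$$

<u>2. The run rarely moves.</u> Extend the run to $2T$ steps. Smoothness gives

$$\mathbb E_tF(\theta_{t+1})\le F(\theta_t)-\tfrac\eta2\|\nabla F(\theta_t)\|^2+C\eta^2p,$$

and the last terms sum to at most one. Therefore

$$\sum_{t<2T}\eta\,\mathbb E\|\nabla F(\theta_t)\|^2\le2(F_0+1).\tag{A.4}$$

Also, $F(\theta_t)+C(2T-t)\eta^2p$ is a nonnegative supermartingale. By the maximal inequality and the choice of $R$, with probability at least $1-\delta/2$ we have $\|(W_t,\phi_t)\|\le R$ for all $t\le2T$.

Let $N=\lceil K/\eta\rceil\le T$. Say that the run *moves at time $t$* if $\max_{j\le N}\|\theta_{t+j}-\theta_t\|>1/K$. Applying Cauchy–Schwarz to the drift and Doob's inequality to the noise gives

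$$\mathbb P(\text{moves at }t)\le CK^2\Big(\eta N\sum_{j<N}\eta\,\mathbb E\|\nabla F(\theta_{t+j})\|^2+\eta^2Np\Big).$$

Summing over $t$ and using (A.4), we obtain

$$\sum_{t<T}\Big[\mathbb P(\text{moves at }t)+\mathbb P\big(\|\nabla F(\theta_t)\|>K^{-2}\big)\Big]\le CK^4/\eta.\tag{A.5}$$

Call a point $\theta\in\mathcal K$ *stuck* if $\sigma=\|V\|$ satisfies

$$\sigma\ge K\sqrt{\eta p}\qquad\text{and}\qquad\operatorname{tr}\mathsf{FACT}\ge\sigma^2/2.$$

**Claim.** A run started at a stuck point with $\|\nabla F\|\le K^{-2}$ moves at time zero with probability at least $1/4$.

We prove the claim in steps 3 to 6. In those steps, $\theta_0$ denotes the stuck point, and $V$, $H$ and $\sigma$ are evaluated there.

<u>3. The FACT supplies an unstable direction.</u> Put $\gamma=\lambda/(4m)$. By (2.1), the matrix $\Sigma^{1/2}V^\top HV\Sigma^{1/2}$ has trace at most $-\lambda\sigma^2/2$. Its rank is at most $m$. So there is a unit vector $a$ for which $w=V\Sigma^{1/2}a$ satisfies

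$$w^\top Hw\le-2\gamma\sigma^2,\qquad\|w\|\le\sigma.$$

Regard $w$ as a parameter vector supported on the bias. Let $A=\nabla^2F(\theta_0)$, and let $A^\parallel$ be its principal block on the $\parallel$ coordinates. Let $B$ be either $A$ or $A^\parallel$, and let $P_B$ project onto the eigenvalues of $B$ that are at most $-\gamma$. Then $w^\top P_BBw\le w^\top Bw+\gamma\|w\|^2\le-\gamma\sigma^2$. Therefore

$$\|P_BBw\|\ge\gamma\sigma.\tag{A.6}$$

<u>4. Translate a short stretch of the data.</u> Let $n=\lceil K^4p\rceil$ and $c=\eta\Sigma^{1/2}a$. Note that

$$\eta n\le2K^4\eta p\le2\sqrt{\eta p}\le2\min\{\sigma/K,\,K^{-4}\}.$$

Start a second run $\theta'_t$ from $\theta_0$. It uses the same samples, except that $z_t$ is replaced by $z_t+c$ for $t<n$. The relative entropy between the laws of the two sample sequences is at most $n\eta^2/2$. By Pinsker's inequality, their total variation distance is at most $0.1$. Put $\Delta_t=\theta'_t-\theta_t$.

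We will use the following estimate. Suppose that $Y_t\in\mathbb R^p$ depends on the samples up to and including step $t$, and that $\mathbb E_t\langle a',Y_t\rangle^2\le e_t^2$ for every unit vector $a'$. Separating the conditional means from the martingale part gives, for $j\le n$,

$$\Big\|\sum_{t<j}Y_t\Big\|_{L^2}\le(n+\sqrt{np})\max_{t<j}\|e_t\|_{L^2}\le2n\max_{t<j}\|e_t\|_{L^2}.\tag{A.7}$$

We apply (A.7) three times, obtaining $e_t$ from (A.1) each time.

- For $Y_t=G_t(\theta_t,0)$, take $e_t=C(1+\|\theta_t-\theta_0\|)$. Since $\eta n$ is small, induction gives $\|\theta_t-\theta_0\|_{L^2}\le C\eta n$ for $t\le n$.
- For $Y_t=G_t(\theta'_t,c)-G_t(\theta_t,0)$, take $e_t=C(\|\Delta_t\|+\eta)$. Induction gives $\|\Delta_t\|_{L^2}\le C\eta^2n$ for $t\le n$.
- For $Y_t=G_t(\theta'_t,c)-G_t(\theta_t,0)-\partial_cG_t(\theta_0,0)\,c$, take $e_t=C(\|\Delta_t\|+\eta\|\theta_t-\theta_0\|+\eta^2)$. The first two bounds give $\|e_t\|_{L^2}\le C\eta^2n$.

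Set $X=-\Delta_n/(\eta^2n)$. The third application shows that

$$\Big\|X-\frac1n\sum_{t<n}\partial_cG_t(\theta_0,0)\,\Sigma^{1/2}a\Big\|_{L^2}\le C\eta n\le C\sigma/K.$$

Near $(\theta_0,0)$, translating $z$ by $c$ is the same as adding $Vc$ to the bias. Differentiating this identity in $c$ and $\theta$ gives

$$\partial_cG_t(\theta_0,0)\,\Sigma^{1/2}a=\nabla_\theta^2\ell_t(\theta_0,0)\,w+\nabla_b\ell_t(\theta_0,0)\,(\Sigma^{1/2}a)^\top,$$

where the last term lies in the $V$ block. These vectors are independent over $t$. The first term has mean $Aw$ and variance at most $Cp\sigma^2$. The second has variance at most $Cp$, and its mean has norm at most $\|\nabla_bF\|\le K^{-2}$. Since $\sqrt{p/n}\le K^{-2}$, Chebyshev's inequality gives an event of probability at least $0.9$ on which

$$\begin{gathered}X=Aw+E+E',\qquad\|E\|\le C\sigma/K,\qquad\|E'\|\le C/K^2,\\ \|\theta_n-\theta_0\|+\|\theta'_n-\theta_0\|\le C\sigma/K,\end{gathered}\tag{A.8}$$

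with $E'$ supported on the $V$ block. We condition on the first $n$ samples and assume this event.

<u>5. Choose coordinates for the separation.</u> Let $\mathcal B$ be the closed ball of radius $1/K$ around $\theta_0$. We construct a vector $\mathbf x_t$ and a fixed symmetric matrix $M\succeq0$ with two properties.

First, if $P$ projects onto the eigenvalues of $M$ that are at least $1+\eta\gamma$, then

$$\|\mathbf x_n\|\le C\eta^2n\sigma,\qquad\|P\mathbf x_n\|\ge\tfrac12\gamma\eta^2n\sigma.\tag{A.9}$$

Second, whenever $t\ge n$ and $\theta_t,\theta'_t\in\mathcal B$, we have $\|\mathbf x_t\|\le6$, and the error $r_t=\mathbf x_{t+1}-M\mathbf x_t$ satisfies

$$\|\mathbb E_tr_t\|\le\frac{C\eta}K\|\mathbf x_t\|,\qquad\mathbb E_t\|r_t\|^2\le\frac{C\eta}{K^2}\|\mathbf x_t\|^2.\tag{A.10}$$

<u>5a. The case $\sigma\ge1/K$.</u> Take $\mathbf x_t=\Delta_t$ and $M=I-\eta A$. Here $\|E+E'\|\le C\sigma/K$, so (A.9) follows from (A.6) and (A.8). The Hessian varies by at most $C/K$ on $\mathcal B$. Together with (A.2) and $\eta p\le K^{-2}$, this gives (A.10).

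<u>5b. The case $\sigma<1/K$.</u> Let $D=\nabla_V^2F(\theta_0)$ and $M_V=I-\eta D$. Treating matrices as vectors, define

$$Z_t=(\sigma,V_t,V'_t),\qquad M_Z=1\oplus M_V\oplus M_V,$$

$$\mathbf x_t=\big(\Delta_t^\parallel,\ K\,Z_t\otimes\Delta_t^V\big),\qquad M=(I-\eta A^\parallel)\oplus(M_Z\otimes M_V).$$

By (A.8), we have $\|X^\parallel-A^\parallel w\|\le C\sigma/K$, $\|X^V\|\le C/K$ and $\|Z_n\|\le C\sigma$. So (A.9) follows from (A.6) with $B=A^\parallel$.

Now suppose that both runs are in $\mathcal B$, and drop the subscript $t$. Then $\sigma\le\|Z\|\le3/K$, and so

$$\|\mathbf x\|\le3\|\Delta\|\le6,\qquad K\|Z\|\,\|\Delta\|\le3\|\mathbf x\|.\tag{A.11}$$

Let $\epsilon_1,\epsilon_2,\epsilon_3$ be the one-step errors of $\Delta^\parallel,\Delta^V,Z$ relative to multiplication by $I-\eta A^\parallel,M_V,M_Z$, respectively. Integrating the Hessian between the two runs, and using (A.3), gives

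$$\|\mathbb E_t\epsilon_1\|\le C\eta\big(\|\Delta^\parallel\|/K+\|Z\|\,\|\Delta^V\|\big)\le C\eta\|\mathbf x\|/K,\qquad\|\mathbb E_t\epsilon_2\|\le C\eta\|\Delta\|/K.$$

For each run, integrate the Hessian along the segment that scales its $V$ block to zero. This segment stays within $3/K$ of $\theta_0$, and $\nabla_VF$ vanishes at its end. Hence

$$\|\mathbb E_t\epsilon_3\|\le C\eta\|Z\|/K.$$

Since $\theta_0$ is stuck, $\eta\sqrt p\le\sqrt\eta\,\|Z\|/K$. So (A.2) gives the conditional bounds

$$\|\epsilon_1\|_{L^4}+\|\epsilon_2\|_{L^4}\le C\sqrt\eta\,\|Z\|\,\|\Delta\|/K,\qquad\|\epsilon_3\|_{L^4}\le C\sqrt\eta\,\|Z\|/K.$$

The error in $Z\otimes\Delta^V$ is

$$\epsilon_3\otimes M_V\Delta^V+M_ZZ\otimes\epsilon_2+\epsilon_3\otimes\epsilon_2.$$

Its conditional mean has norm at most $C\eta\|Z\|\|\Delta\|/K$. Its conditional $L^2$ norm is at most $C\sqrt\eta\,\|Z\|\|\Delta\|/K$. Multiplying by $K$, adding the bounds for $\epsilon_1$, and applying (A.11) proves (A.10).

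<u>6. One of the two runs must move.</u> From the first time $t\ge n$ at which either run is outside $\mathcal B$, redefine the process by $\mathbf x_{t+1}=M\mathbf x_t$. Then (A.10) holds at all times $t\ge n$.

Let $N_1=\lceil8\log T/(\gamma\eta)\rceil$, so that $n+N_1\le N$. Apply Lemma A.1 below for $N_1$ steps from time $n$, with $\Gamma=C$ and $\rho=C/K$. Its hypothesis holds because $\Gamma\rho\eta N_1\le C/\kappa$. With conditional probability at least $0.9$,

$$\|\mathbf x_{n+N_1}\|\ge\tfrac14T^4\gamma\eta^2\sigma\ge\tfrac14\gamma T^{3/2}>6,$$

where we used $\eta\ge1/T$ and $\sigma\ge\sqrt\eta$. This is impossible if both runs have stayed in $\mathcal B$. So at least one run moves, with probability at least $0.81$. The two runs have moving probabilities that differ by at most $0.1$, which proves the claim.

<u>7. Contract between stuck times.</u> Return to the run in the theorem. The claim, the Markov property and (A.5) give

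$$\sum_{t<T}\mathbb P(\theta_t\text{ is stuck})\le CK^4/\eta.\tag{A.12}$$

Put $\sigma_t=\|V_t\|$. By (A.2) and (A.3),

$$\mathbb E_t\sigma_{t+1}^2\le\sigma_t^2-2\eta\langle V_t,\nabla_VF\rangle+C\eta^2(\sigma_t^2+p)\le(1+C\eta)\sigma_t^2+C\eta^2p.$$

On $\mathcal K$, (FACT) gives $\langle V,\nabla_VF\rangle=\lambda(\|V\|^2-\operatorname{tr}\mathsf{FACT})$. If $\theta_t\in\mathcal K$ is not stuck, then either this quantity is at least $\lambda\sigma_t^2/2$, or $\sigma_t^2<K^2\eta p$. In both cases,

$$\mathbb E_t\sigma_{t+1}^2\le(1-\eta\lambda/2)\,\sigma_t^2+CK^2\eta^2p.$$

Fix $t$ with $N\le t<T$. For $t-N\le s\le t$, let $S_s$ count the stuck times in $[t-N,s)$, and let $I_s$ be the indicator that $\theta_{t-N},\dots,\theta_s\in\mathcal K$. Choose a constant $C'$ with $(1+C\eta)/(1+C'\eta)\le1-\eta\lambda/2$. Then $J_s=I_s\sigma_s^2(1+C'\eta)^{-S_s}$ satisfies

$$\mathbb EJ_{s+1}\le(1-\eta\lambda/2)\,\mathbb EJ_s+CK^2\eta^2p.$$

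It follows that $\mathbb EJ_t\le R^2e^{-\lambda K/2}+CK^2\eta p\le CK^2\eta p$. If $I_t=1$ and $S_t\le1/\eta$, then $\sigma_t^2\le e^{C'}J_t$. Markov's inequality now gives

$$\mathbb P\big(I_t=1,\ \sigma_t^2>K^3\eta p\big)\le C/K+\eta\,\mathbb ES_t.$$

By (A.12),

$$\frac1T\sum_{N\le t<T}\eta\,\mathbb ES_t\le\frac{\eta N}T\cdot\frac{CK^4}\eta\le\frac CK.$$

Also, $\mathbb P(t_*<N)\le2K^{-5}$ and $K^3\eta p=K^9p/T$. So the probability that the run stays in $\mathcal K$ and violates the stated bound is at most $C/K\le\delta/2$. By step 2, outside an event of probability $\delta/2$, the run can leave $\mathcal K$ only if $q>0$ and its bias exceeds $R\ge R_0$ in norm. This proves the theorem. ∎

It remains to prove the lemma used in step 6. It is a stochastic version of the usual invariant-cone argument, and it needs no spectral gap.

**Lemma A.1 (Growth inside a cone).** *Let $M\succeq0$ be symmetric, and let $P$ project onto its eigenvalues that are at least $1+\eta\gamma$. Let $\mathbf x_{t+1}=M\mathbf x_t+r_t$ be an adapted process with*

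$$\|\mathbb E_tr_t\|\le\eta\rho\|\mathbf x_t\|,\qquad\mathbb E_t\|r_t\|^2\le\eta\rho^2\|\mathbf x_t\|^2,\qquad0<\|\mathbf x_0\|\le\Gamma\|P\mathbf x_0\|.$$

*If $\eta N\ge1$ and $\epsilon:=\Gamma\rho\eta N\le10^{-3}$, then $\|\mathbf x_N\|\ge\frac12(1+\eta\gamma)^N\|P\mathbf x_0\|$ with probability at least $0.9$.*

*Proof.* Let $t_1$ be the first time at which $4\Gamma\|P\mathbf x_t\|\le\|\mathbf x_t\|$. For $t<t_1$, put $\mathbf y_t=M\mathbf x_t$. The definition of $P$ gives

$$\|P\mathbf y_t\|\ge(1+\eta\gamma)\|P\mathbf x_t\|,\qquad\frac{\|\mathbf y_t\|}{\|P\mathbf y_t\|}\le\frac{\|\mathbf x_t\|}{\|P\mathbf x_t\|}.$$

Define

$$\alpha_t=\frac{\langle P\mathbf y_t,r_t\rangle}{\|P\mathbf y_t\|^2},\qquad\alpha'_t=\frac{\langle\mathbf y_t,r_t\rangle}{\|\mathbf y_t\|^2},\qquad\omega_t=\frac{\|r_t\|^2}{\|P\mathbf y_t\|^2},$$

and set all three to zero for $t\ge t_1$. Then $\alpha_t^2\le\omega_t$ and $\sum_{t<N}|\mathbb E_t\alpha_t|\le4\epsilon$, and the same bounds hold for $\alpha'_t$. Also, $\sum_{t<N}\mathbb E\,\omega_t\le16\epsilon^2$.

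By the inequalities of Markov and Doob, with probability at least $0.9$, all partial sums of these three sequences up to time $N$ lie in $[-0.1,0.1]$. On this event $|\alpha_t|\le0.2$. So for $t<\min(t_1,N)$,

$$\|P\mathbf x_{t+1}\|\ge(1+\alpha_t)\|P\mathbf y_t\|\ge e^{\alpha_t-\omega_t}\|P\mathbf y_t\|,\qquad\|\mathbf x_{t+1}\|\le e^{\alpha'_t+\omega_t}\|\mathbf y_t\|.$$

Multiplying these inequalities shows that, for $t\le\min(t_1,N)$,

$$\|\mathbf x_t\|\le e^{0.4}\,\Gamma\|P\mathbf x_t\|,\qquad\|P\mathbf x_t\|\ge e^{-0.2}(1+\eta\gamma)^t\|P\mathbf x_0\|>0.$$

Since $e^{0.4}<4$, we have $t_1>N$, and the lemma follows. ∎

## Appendix B: The laws in $\mathcal P$

We include the classical calculation [11, 12]. Let $\mu\in\mathcal P$ have kernel $\tau$, and let $\tau_2$ be the coefficient of $t^2$. Step 1 in the proof of Theorem 4.1 shows that $\tau(0)>0$ and $\tau(0)+\tau_2=1$.

Equation (4.1) implies $(\tau\mu)'=-t\mu$ in the sense of distributions. So on each interval where $\tau>0$, the density of $\mu$ is a multiple of $\tau^{-1}\exp(-\int t/\tau\,dt)$. There are three cases.

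- If $\tau_2=0$, nonnegativity forces $\tau\equiv1$, and $\mu$ is Gaussian.

- If $\tau=\tau_2\big((t-t_0)^2+a^2\big)$ with $a>0$, the density is proportional to
$$\big((t-t_0)^2+a^2\big)^{-1-1/(2\tau_2)}\exp\Big(-\frac{t_0}{\tau_2a}\arctan\frac{t-t_0}a\Big).$$
This is the Pearson IV family. It is symmetric exactly when $t_0=0$, and is then a scaled Student law with $\nu=1+1/\tau_2>2$.

- If $\tau=\tau_2(t-t_0)^2$, then $t_0\ne0$. On each side of $t_0$, the density is a multiple of
$$|t-t_0|^{-2-1/\tau_2}\exp\Big(\frac{t_0}{\tau_2(t-t_0)}\Big).$$
This is integrable only on the side containing zero. The density of $\tau\mu$ vanishes continuously at $t_0$, so the differential equation excludes an atom there. Hence $\mu$ is a shifted, and possibly reflected, inverse gamma law.

Conversely, let $\tau$ be a nonnegative quadratic with $\tau(0)=1-\tau_2>0$. Because $\tau_2<1$, the corresponding density has finite variance, and integration by parts gives (4.1). Taking $f=1$ and $f(t)=t$ shows that it has mean zero and variance one.
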